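# The Class-Weight Path: Counting the CART Trees that Weighting Can Produce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class weights are a standard remedy for imbalance, and their value is usually chosen among a few candidates. In this work, we ask how many different CART trees appear when the weight ranges over all positive values. For $m$ positive and $n\ge m$ negative samples, we prove that there are $O(m^3n^3)$ of them, whatever the depth and the number of features. Stumps have exact worst-case order $\min\{m,(mn)^{1/3}\}$. Then, up to logarithmic factors, we construct data sets with $m^2n^3$ different Gini trees. Thus, the worst case is $n^{3+o(1)}$ for a rare class. After a generic, arbitrarily small perturbation of the Gini criterion, the bound $m^3n^3$ itself is attained up to logarithms. In these constructions, the PR AUC follows any prescribed pattern of values near $0$ and near $1$, although all the weights are almost balanced.

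## 1 INTRODUCTION

Decision trees (Breiman et al., 1984) underlie many of the best methods for tabular data. When one class is rare, they are often trained with a larger weight on that class. Equivalently, the prevalence $p$ is replaced by a target prevalence $p^\star$.

Sakho, Malherbe and Scornet (2026) study this operation for trees of limited depth. They expand the Gini gain to first order in $p^\star-p$, and they locate the first split for a linear regression function. Their experiments, with $p^\star\in\{0.1,\dots,0.9\}$, show that the weight can decide whether a local peak is detected, and thereby change the area under the precision-recall curve (PR AUC).

This raises a question: **how many trees can weighting produce, and how much can a grid of weights miss?** When a split changes, both subtrees are grown anew, so the counts may multiply from one level to the next. It is therefore not evident that the answer is polynomial.

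Our contributions are the following:

- We show that each Gini tree occupies an interval of weights. The endpoints belong to a set of size $O(m^3n^3)$ that depends only on the class counts.
- We determine the exact order of the number of stumps.
- We show that a greedy tree can perform a binary search on its own class weight. Together with a count of distinct breakpoints, this proves that the exponent of $n$ is optimal. Both exponents are optimal for generic perturbations of the Gini criterion.
- We deduce that tuning the weight has pseudo-dimension $\Theta(\log n)$, whereas a grid with a worst-case guarantee needs at least $n^{3-o(1)}$ points.

## 2 RELATED WORK

Several studies describe how class proportions affect one split. Drummond and Holte (2000) compare the cost sensitivity of splitting criteria. Flach (2003) analyzes their level sets in ROC space, and Cieslak and Chawla (2008) advocate a skew-insensitive criterion. Closest to our work, Zimmermann (2019) shows that weighting amounts to transforming the impurity function. For Gini and entropy, he proves that the purity of the preferred split varies monotonically with the weight. Our interval property is closely related to this result. These works do not count the trees along the path.

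Solution paths are better understood for convex methods. Bach et al. (2006) follow the path of the support vector machine as the cost asymmetry varies. Mairal and Yu (2012) and Gärtner et al. (2012) prove that the regularization paths of the Lasso and of the support vector machine can be exponentially long.

Another related field is data-driven algorithm design. Gupta and Roughgarden (2017) analyze parametrized greedy algorithms by counting the parameter values at which a comparison changes, and we borrow this idea for our upper bound. Balcan and Sharma (2024) tune splitting criteria across tasks, with sample bounds that grow linearly with the size of the tree. For the class weight, we obtain a bound free of tree size and dimension, with a matching lower bound.

## 3 WEIGHTED TREES

### 3.1 Framework

We consider data sets in $\mathbb R^d$ with at most $m$ positives and at most $n$ negatives, where $1\le m\le n$. Positives have weight $w>0$ and negatives have weight $1$, so that
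$$w=\frac{p^\star(1-p)}{p(1-p^\star)}.$$

At each node, CART selects an axis-aligned split with nonempty children and maximal weighted gain. Ties are broken by a fixed order. Growth stops at depth $k\le\infty$, at pure nodes, and at nodes without any split. The gain is the Gini gain unless stated otherwise.

**Definition 3.1.** A *tree* is the collection of selected splits, without the leaf values. We denote by $T_k(m,n)$ the largest number of distinct trees of maximum depth $k$ obtained from one data set as $w$ ranges over $(0,\infty)$, the dimension being arbitrary. We set $T(m,n)=\sup_kT_k(m,n)$.

### 3.2 A Known Reduction

Weighting applies the same increasing map to all leaf frequencies (Elkan, 2001; see also Lemma 3.2 of Sakho et al., 2026). Hence the PR and ROC curves depend on $w$ only through the tree. As in Sakho et al. (2026), metrics are computed without weights, and the PR AUC is the sum of the precisions multiplied by the increments of recall.

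## 4 SPLITTING CRITERION

Consider a node with $P$ positives and $N$ negatives. Suppose that a split sends $x$ positives and $y$ negatives to one child, and let $D=xN-yP$. Its Gini gain is
$$
G_w(x,y)=\frac{w^2x^2}{wx+y}+\frac{w^2(P-x)^2}{w(P-x)+N-y}-\frac{w^2P^2}{wP+N}
=\frac{w^2D^2}{(wP+N)(wx+y)(w(P-x)+N-y)}.\tag{1}
$$
We denote by $E_w$ the corresponding entropy gain.

**Lemma 4.1.** *In an impure node, ordering splits by decreasing $G_w$ is the same as ordering them by increasing*
$$F_w(x,y)=\frac{wN\,x(P-x)+P\,y(N-y)}{D^2},$$
*with $F_w=\infty$ when $D=0$.*

The proof is in Appendix A. It is the classical relation between explained variance and Fisher's discriminant ratio. What matters here is that $F_w$ is affine in $w$. Thus, split selection is exactly a lower envelope of lines, with no restriction to small weighting strength.

## 5 LENGTH OF THE PATH

### 5.1 Maximum Depth Equal to 1

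**Theorem 5.1.** *Up to absolute constants,*
$$T_1(m,n)\asymp\min\{m,(mn)^{1/3}\}.$$
*The lower bound is attained with $d=1$ and an increasing empirical regression function.*

The proof is in Appendix B. By the interval property below, $T_k\le 2T_1T_{k-1}$. This recursion only gives a bound that is exponential in the depth. The next result shows that the growth must stop.

### 5.2 Arbitrary Depth

**Theorem 5.2.** *The following statements hold.*

1. *The weights that produce a given Gini tree form an interval.*
2. *There is a partition of $(0,\infty)$ into at most $(m+1)^3(n+1)^3$ intervals, depending only on $(m,n)$, on each of which the Gini tree is constant for every data set and every depth. In particular, $T(m,n)\le(m+1)^3(n+1)^3$.*
3. *For the criteria $E_w$ and $G_w+\theta E_w$ with $\theta\ge0$, such a partition exists with $O(m^3n^3)$ intervals.*

The proof is in Appendix A. Intervals may be single points.

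The Gini path can be computed exactly with one fit per tree. Indeed, each comparison made during a fit is an affine inequality in $w$, so the fit also returns its interval of validity. One then refits at the right endpoint or immediately after it. In the latter case, lines are compared by value and then by slope.

## 6 PR AUC ALONG THE PATH

We now show that the path can be nearly as long as Theorem 5.2 allows, and that its changes can have an almost maximal effect. Metrics are evaluated on the empirical distribution of the data set. The result therefore also holds in the infinite-sample regime of Sakho et al. (2026), for a distribution with finite support.

**Theorem 6.1.** *For every $\varepsilon\in(0,1/4)$, there are constants $c,\theta_0,n_0>0$ and a countable set $\Theta$ with the following property. Let $n\ge n_0$, let $(\log n)^7\le m\le n$, and let $L\ge1$ be an integer. Assume either that*

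- *(a) the criterion is $G_w$ and $2^L\le c\,m^2n^3/(\log n)^{18}$, or that*
- *(b) the criterion is $G_w+\theta E_w$ with $\theta\in(0,\theta_0]\setminus\Theta$, and $2^L\le c\,m^3n^3/(\log n)^{18}$.*

*Then there are $2^L$ disjoint open intervals of values of $p^\star$ in $(\frac12-\varepsilon,\frac12+\varepsilon)$ such that the following holds. For every labelling of these intervals as good or bad, some data set with at most $5\cdot2^L$ binary features satisfies, at maximum depth $2L+2$:*

1. *different intervals give different trees;*
2. *on good intervals, the PR AUC and the ROC AUC are at least $1-\varepsilon$;*
3. *on bad intervals, the PR AUC is at most $\varepsilon$ and the ROC AUC is at most $\frac12+\varepsilon$.*

*The class counts of the data set do not depend on the labelling.*

The proof is in Appendices C and D, and has two parts. First, we need many weights at which two splits tie. Counting pairs of splits is not enough, because different pairs may tie at the same weight. For Gini, we exhibit a five-parameter family whose parameters can be recovered by factoring the denominator of the breakpoint. Second, all these ties must occur in one data set. For this, every second level of the tree compares $w$ with a breakpoint, and the samples that it removes record the outcome.

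**Corollary 6.2.** *If $(\log n)^7\le m\le n^{o(1)}$, then $T(m,n)=n^{3+o(1)}$. For balanced classes, $n^{5-o(1)}\le T(n,n)=O(n^6)$. For the criteria in (b), the count for balanced classes is $n^{6-o(1)}$.*

This follows at once from Theorems 5.2 and 6.1. Next, we consider tuning. Call *task* a training set together with an evaluation distribution, and let $u_w$ map a task to the PR AUC of its depth-$k$ Gini tree.

**Corollary 6.3.** *Let $B=(m+1)^3(n+1)^3$.*

1. *For every $k$, the class $\{u_w\}_{w>0}$ has pseudo-dimension at most $\log_2B$. With probability at least $1-\delta$, the best weight on $S$ i.i.d. tasks has expected PR AUC within $\sqrt{2\log(2B/\delta)/S}$ of the optimum.*
2. *Under (a), with $k=2L+2$, the pseudo-dimension is at least $L$. Moreover, a grid chosen from the class counts alone needs at least $2^L$ weights to be within $1/2$ of the best PR AUC on every task.*

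The proof is in Appendix D.4. In the rare-class regime of Corollary 6.2, the largest pseudo-dimension over depths is thus $(3+o(1))\log_2n$.

## 7 NUMERICAL ILLUSTRATION

Consider one feature with four ordered values. Their counts of positives and negatives are $(0,30)$, $(4,42)$, $(4,18)$ and $(2,0)$, so that $p=0.1$. Lemma 4.1 gives the whole path of the stump.

| Cut after value | $F_w$ | Selected for | PR AUC |
|---|---|---|---|
| 3 | $2w/45$ | $p^\star<2/7$ | $0.28$ |
| 2 | $w/60+1/10$ | $2/7<p^\star<2/5$ | $0.19$ |
| 1 | $1/5$ | $p^\star>2/5$ | $1/7$ |

The middle stump is produced neither by the unweighted strategy nor by the balanced one.

## 8 CONCLUSION

In this paper, we study all class weights at once. The resulting path of CART trees has polynomial length, uniformly in depth and dimension. Its worst-case length is cubic for a rare class, and the PR AUC can oscillate arbitrarily along it.

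Two questions remain open. First, for the unperturbed Gini criterion, our bounds differ by a factor $m$, up to logarithms. To close this gap, it would suffice to show that the Gini breakpoints of the six-parameter family in Appendix C are mostly distinct. Second, Theorem 6.1 uses many features, and we do not know the length of the path for deep trees in fixed dimension.

## References

- Andrews, G. E. (1963). A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.*
- Bach, F., Heckerman, D. and Horvitz, E. (2006). Considering cost asymmetry in learning classifiers. *JMLR*.
- Balcan, M.-F. and Sharma, D. (2024). Learning accurate and interpretable decision trees. *UAI*.
- Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*.
- Cieslak, D. and Chawla, N. (2008). Learning decision trees for unbalanced data. *ECML PKDD*.
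- Drummond, C. and Holte, R. (2000). Exploiting the cost (in)sensitivity of decision tree splitting criteria. *ICML*.
- Elkan, C. (2001). The foundations of cost-sensitive learning. *IJCAI*.
- Flach, P. (2003). The geometry of ROC space. *ICML*.
- Gärtner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*
- Gupta, R. and Roughgarden, T. (2017). A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*
- Ingham, A. E. (1937). On the difference between consecutive primes. *Quart. J. Math.*
- Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Math. Z.*
- Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. *ICML*.
- Sakho, A., Malherbe, E. and Scornet, E. (2026). Weighting-based strategies for classification: analysis and local peak dynamics with CART trees. arXiv:2610.18037.
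- Zimmermann, D. (2019). Asymmetric impurity functions, class weighting, and optimal splits for binary classification trees. arXiv:1904.12465.

# Supplementary Materials

## A Impurity Gain and Upper Bounds

**Proof of Lemma 4.1.** Comparing the coefficients of $1$, $w$ and $w^2$ gives
$$PN(wx+y)(w(P-x)+N-y)=(wP+N)\big[wNx(P-x)+Py(N-y)\big]+wD^2.$$
By (1), for $D\ne0$,
$$G_w=\frac{w^2PN}{(wP+N)\,[(wP+N)F_w+w]},$$
which is strictly decreasing in $F_w$. If $D=0$, then $G_w=0$. ∎

We also need two facts on entropy. Let the node have weighted frequency $\pi$, and let its children have weighted masses $M_i$ and frequencies $\pi_i$. Then $G_w=\sum_iM_i(\pi_i-\pi)^2$ and $E_w=\sum_iM_i\,\mathrm{KL}(\pi_i\|\pi)$. Since $\mathrm{KL}\le\chi^2$,
$$0\le E_w\le \frac{G_w}{\pi(1-\pi)}.\tag{2}$$

Next, take two splits of one node, and let $(x_i,y_i)$ be the counts of their four children. The terms in $w\log w$ cancel in the difference of entropy gains, so
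$$\Delta E_w=\sum_{i=1}^4\pm(wx_i+y_i)\log(wx_i+y_i)+\text{(affine in }w),\qquad 
\frac{d^2}{dw^2}\Delta E_w=-\frac{\Delta G_w}{w^2}.\tag{3}$$
The minus signs correspond to the first split.

**Proof of Theorem 5.2.** The stopping rules do not involve $w$. A given tree is therefore produced if and only if each of its splits beats all competitors in its node, strictly or weakly according to the tie-breaking order. By Lemma 4.1, each such condition defines an interval. This proves statement 1.

A comparison of two splits depends only on $(P,N)$ and on their two count vectors. There are at most $mn(m+1)^2(n+1)^2/2$ such comparisons. For each, the two gains agree either for all $w$ or for at most one $w$. Let $W$ collect the isolated ties. The points of $W$ and the components of its complement form at most $2|W|+1\le(m+1)^3(n+1)^3$ intervals. On each of them, every comparison has a constant outcome. By induction on the depth, the tree is constant there. This proves statement 2.

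For statement 3, (1) and (3) show that the second derivative of a difference of gains is a rational function of bounded degree. By Rolle's theorem, the difference vanishes identically or has $O(1)$ zeros. The same count applies. ∎

## B Stumps: Proof of Theorem 5.1

**Upper bound.** If all gains vanish, there is only one stump. Otherwise, let $\mathcal K$ be the convex hull of the count vectors of the left children.

The first two terms in (1) are convex in $(x,y)$. The first is affine on a segment only if its line contains $(0,0)$, and the second only if its line contains $(P,N)$. Thus $G_w$ can be constant on a segment only along the diagonal, where it vanishes. It follows that the selected count vector is a vertex of $\mathcal K$. This vector determines the selected split through the tie-breaking order.

A convex lattice polygon in $[0,m]\times[0,n]$ has at most $2(m+1)$ vertices. By Andrews (1963), a convex lattice polygon of area $A>0$ has $O(A^{1/3})$ vertices. The upper bound follows.

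**Lower bound.** We use primitive lattice vectors, as in Jarník (1926). We may assume that $m$ is large. Let $r=\lfloor m/2\rfloor$, $s=\lfloor n/2\rfloor$ and $\rho=s/r$. Fix a small absolute constant $\delta$, and set
$$Q=\max\{1,\lfloor(\delta r/\rho)^{1/3}\rfloor\},\quad Q'=\lfloor\min\{\rho Q,\delta r\}\rfloor,\quad h=\lfloor\rho Q/Q'\rfloor,\quad \xi=Q/r.$$
Then $QQ'\asymp\min\{m,(mn)^{1/3}\}$ and $\xi QQ'\le\delta$.

For each coprime pair $(x,y)\in(Q/2,Q]\times(Q'/2,Q']$, create a group of $x$ positives and $hy$ negatives. There are $V\asymp QQ'$ groups. Each has at most $\xi r$ positives and $\xi s$ negatives. The ratios $hy/(\rho x)$ lie in $[1/4,2]$, and any two differ by at least $1/(2QQ')\ge\xi/(2\delta)$.

Order these ratios as $t_1>\dots>t_V$, and put group $i$ at feature value $i$. Add $s$ negatives at $0$ and $r$ positives at $V+1$. For $\omega=wr/s\in[1/8,4]$, group $i$ has weighted frequency $q_i=\omega/(\omega+t_i)$. Hence $q_{i+1}-q_i\ge c_1\xi/\delta$ for an absolute $c_1>0$.

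Interpolate the cut by a position $z\in[0,V]$, allowing a fraction of a group on each side. Let $\pi_-(z)$ and $\pi_+(z)$ be the weighted frequencies on the left and on the right, and let $\psi(z)$ be their average. Then $\pi_-=O(\delta)$, $\pi_+=1-O(\delta)$ and $|\psi'|=O(\xi)$. Differentiating (1) shows that $dG_w/dz$ has the sign of
$$(\pi_+-\pi_-)\big(\psi(z)-q_{\lceil z\rceil}\big).$$

Fix $1\le i<V$. All the $q_j$ are at most $1/3$ at $\omega=1/8$ and at least $2/3$ at $\omega=4$. Some $\omega$ therefore satisfies $(q_i+q_{i+1})/2=\psi(i)$. For this weight and any $z>i$,
$$q_{\lceil z\rceil}-\psi(z)\ge\Big(\frac{c_1}{2\delta}-O(1)\Big)\xi\,(z-i)>0.$$
Symmetrically, this difference is negative for $z<i$. Thus the cut after group $i$ is the unique optimum, and we obtain $V-1$ stumps. ∎

## C Counting Distinct Breakpoints

Fix a small $\eta>0$, and let $n$ be large in terms of $\eta$. Constants in $O(\cdot)$ are absolute, while $\gg$ allows dependence on $\eta$. Set
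$$K=\lceil\eta^{-1}\log n\rceil,\qquad r=\lfloor m/K^4\rfloor,\qquad s=\lfloor n/(2K^2)\rfloor,\qquad\omega=wr/s.$$
The assumptions on $m$ give $r/K^2\to\infty$ and $Kr/s\to0$. The criterion is $G_w+\theta E_w$ with $0\le\theta\le\theta_0:=\eta$.

An integer tuple $\tau=(a,b,a',b',P,N)$ is *regular* if
$$|a-6r|,\ |a'-6r|,\ |P-Kr|\le\eta r,\qquad |b-3s|,\ |b'-10s|,\ |N-Ks|\le\eta s.$$
It describes the splits $(a,b)$ and $(a',b')$ of a node $(P,N)$. Let $f_\tau(\omega)$ and $e_\tau(\omega)$ be the differences of their Gini and entropy gains, first minus second, divided by $s$.

**Lemma C.1.** *For regular $\tau$, the function $f_\tau+\theta e_\tau$ has a unique zero $\omega_\tau$ in $[1/2,2]$. It is positive before this zero and negative after it. Moreover, $\omega_\tau=1+O(\eta)$ and $e_\tau(\omega_\tau)\neq0$.*

*Proof.* A split $(xr,ys)$ of a node $(KXr,KYs)$ satisfies
$$\frac{G_w}{s}=\frac{\omega^2(xY-yX)^2}{(\omega X+Y)(\omega x+y)\big(\omega X+Y-(\omega x+y)/K\big)}.$$
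This expression is smooth in its arguments and in $1/K$. Hence $f_\tau$ is $O(\eta)$-close in $C^1([1/2,2])$ to
$$\frac{\omega^2}{(\omega+1)^2}\Big(\frac9{6\omega+3}-\frac{16}{6\omega+10}\Big)=\frac{42\,\omega^2(1-\omega)}{(\omega+1)^2(6\omega+3)(6\omega+10)}.$$
The latter function has one zero, which is simple, at $\omega=1$. By (2) and (3), $e_\tau$ and $e_\tau''$ are $O(1)$, hence so is $e_\tau'$. This proves the claims on the zero.

The large children contribute $O(1/K)$ to $e_\tau$. Therefore
$$e_\tau(\omega_\tau)=6\log\tfrac43+3\log\tfrac23-6\log\tfrac34-10\log\tfrac54+O(\eta)=\log\frac{2^{47}}{3^{15}5^{10}}+O(\eta),$$
which is nonzero for small $\eta$. ∎

### C.1 Gini Criterion

**Lemma C.2.** *For $\theta=0$, regular tuples give $\gg r^2s^3/(\log n)^3$ distinct values $\omega_\tau$.*

*Proof.* We take $a'=a$, $b=u-h$ and $b'=u+h$. Write $\bar a=P-a$, $v=N-u$ and $\ell=uP-aN=\bar au-av$. By (1), the two gains agree exactly when
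$$\Big(w+\frac{u-h}a\Big)\Big(w+\frac{u+h}a\Big)=\Big(w+\frac{v-h}{\bar a}\Big)\Big(w+\frac{v+h}{\bar a}\Big).$$
The solution is
$$w=\frac{R}{2a\bar a\ell},\qquad R=a^2(v^2-h^2)-\bar a^2(u^2-h^2)=(\bar a^2-a^2)h^2-\ell(\bar au+av).\tag{4}$$

By Ingham (1937), an interval $[x,x+y]$ with $x^{2/3}\le y\le x$ contains $\gg y/\log x$ primes for large $x$. Let $\eta'$ be a sufficiently small absolute multiple of $\eta$. We make the following successive choices.

1. Choose primes $a$ and $\bar a$ within $\eta'r$ of $6r$ and $(K-6)r$, respectively. Since $r/K^2\to\infty$, there are $\gg(r/\log n)^2$ choices.
2. Choose a prime $\ell$ within $\eta'Krs$ of $Krs/2$. There are $\gg Krs/\log n$ choices.
3. Choose $N$ within $\eta's$ of $Ks$, with $aN\equiv-\ell\pmod P$. Since $\gcd(a,P)=1$ and $P/s\to0$, there are $\gg s/(Kr)$ choices. This fixes the integer $u=(\ell+aN)/P=(13/2+O(\eta'))s$.
4. Choose $h$ within $\eta's$ of $7s/2$, with $h\not\equiv\pm u\pmod a$ and $h\not\equiv\pm v\pmod{\bar a}$. There are $\gg s$ choices.

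We obtain $\gg r^2s^3/(\log n)^3$ regular tuples. It remains to recover each of them from its breakpoint $w$.

The first expression for $R$ shows that neither $a$ nor $\bar a$ divides it. The second shows that $\ell$ does not divide it, because $\ell>\max\{P,2h\}$. Thus $a<\bar a<\ell$ are exactly the odd prime factors of the reduced denominator of $w$.

Then $w$ determines $R$, and hence $h^2$ modulo $\ell$. This determines $h$, since $0<h<\ell/2$. Finally, (4) gives $\bar au+av$. Together with $\ell=\bar au-av$, this gives $u$ and $v$. ∎

### C.2 Perturbed Criterion

**Lemma C.3.** *For $\theta\in(0,\eta]$ outside a countable set $\Theta$ independent of $(m,n)$, regular tuples give $\gg r^3s^3$ distinct values $\omega_\tau$.*

*Proof.* There are $\gg r^3s^3$ regular tuples with $\gcd(a,b)=\gcd(a',b')=1$. Suppose that two of them, $\tau$ and $\sigma$, have the same zero for infinitely many $\theta$.

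These common zeros are distinct, because $\theta=-f_\tau/e_\tau$ at each of them. The analytic function $f_\tau e_\sigma-f_\sigma e_\tau$ then has infinitely many zeros in $[1/2,2]$, so it vanishes identically.

By regularity, the four children of $\tau$ have distinct slopes, in the order
$$\frac ba<\frac{N-b'}{P-a'}<\frac{N-b}{P-a}<\frac{b'}{a'},$$
and likewise for $\sigma$. The functions $1$ and $\log(w+t)$, for distinct $t>0$, are linearly independent over the rational functions, as analytic continuation around $-t$ shows. By (3), the tuples $\tau$ and $\sigma$ thus have the same four slopes.

Coprimality now determines $(a,b)$ and $(a',b')$. The two large children have known, distinct directions and a known difference, so they are determined too. Hence $\tau=\sigma$.

Each pair of distinct tuples therefore excludes only finitely many $\theta$. Let $\Theta$ be the union of these finite sets over all pairs and all $(m,n)$. ∎

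## D Proof of Theorem 6.1

### D.1 The Data Set

Both lemmas provide at least $2^L-1$ distinct breakpoints under the respective assumptions (a) and (b). Note that $L=O(\log n)=O(\eta K)$.

Arrange $2^L-1$ breakpoints in a complete binary search tree. Each binary word $\alpha$ with $|\alpha|<L$ receives a regular tuple $(a_\alpha,b_\alpha,a'_\alpha,b'_\alpha,P_\alpha,N_\alpha)$ with breakpoint $\omega_\alpha$. The search moves to $\alpha0$ if $\omega<\omega_\alpha$, and to $\alpha1$ if $\omega>\omega_\alpha$.

Words of length $L$ index the open intervals cut out by the breakpoints. We truncate the two extreme intervals so that $\omega=1+O(\eta)$ on all of them. For $|\alpha|=L$, set $(P_\alpha,N_\alpha)=(Kr,Ks)$. Define integer multipliers by
$$k_\emptyset=K,\qquad k_{\alpha0}=k_\alpha-8,\qquad k_{\alpha1}=k_\alpha-11.$$
All of them equal $(1+O(\eta))K$.

The data set has $KP_\emptyset\le m$ positives and $KN_\emptyset\le n$ negatives. Thus $p^\star=\frac12+O(\eta)$ on every interval. We say that a set has *size* $(x,y)$ if it contains $xKr$ positives and $yKs$ negatives. We reserve the following disjoint sets.

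- **Locks.** Let $\kappa=\lfloor(1-\eta)(K-11L)\rfloor$. For $1\le j\le L$, the sets $\Lambda_{j,0}$ and $\Lambda_{j,1}$ have counts $3\kappa(r,s)$ and $6\kappa(r,s)$. Their sizes are $(3,3)+O(\eta)$ and $(6,6)+O(\eta)$, with exactly equal coordinates. Write $\Lambda(\alpha)=\bigcup_{j\le|\alpha|}\Lambda_{j,\alpha_j}$.
- **Pools.** For each $j$, pool $j$ has size $(6,6)$, and each of its classes is ordered. A *prefix* consists of an initial segment of each class.
- **Delay block.** The set $Z$ has size $(1,0)$.
- **Bulk.** Let $t=\lfloor K/2-10L-\sqrt K\rfloor=(\frac12+O(\eta))K$. The sets $U$, $U'$ and $V$ have sizes $(t+\lfloor\sqrt K/2\rfloor,0)$, $(t,0)$ and $(0,t)$.

These sets fit in the data set, since the first three items use at most $15L+1$ units of each class.

Let $|\alpha|=j-1<L$ and $i\in\{0,1\}$. We define two prefixes of pool $j$ through exact counts:

- $\Lambda_{j,i}\cup\Pi_{\alpha i}$ has counts $k_\alpha(a_\alpha,b_\alpha)$ if $i=0$, and $k_\alpha(a'_\alpha,b'_\alpha)$ if $i=1$;
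- $\Lambda_{j,i}\cup\Pi'_{\alpha i}$ has counts $k_\alpha(P_\alpha,N_\alpha)-k_{\alpha i}(P_{\alpha i},N_{\alpha i})$.

The choice of $\kappa$ makes the required prefix lengths nonnegative. Up to $O(\eta)$, the sizes of $\Pi_{\alpha0}$, $\Pi_{\alpha1}$ and $\Pi'_{\alpha i}$ are $(3,0)$, $(0,4)$ and $(5,5)$. In particular, $\Pi_{\alpha i}\subset\Pi'_{\alpha i}$.

The features are the indicators of the following sets:
$$A_\beta=\Lambda(\beta)\cup\Pi_\beta,\qquad B_\beta=\Lambda(\beta)\cup\Pi'_\beta\qquad(1\le|\beta|\le L),$$
$$Z_\beta=\Lambda(\beta)\cup Z\quad(|\beta|=L,\ \beta\text{ bad}),\qquad H=U\cup V,\qquad H'=U'\cup V.$$
There are at most $5\cdot2^L$ of them.

### D.2 The Binary Search

We follow the branch on which the selected features equal $0$. In a cell of size $(X,Y)$, suppose that a feature has support of size $(x,y)$. By (1), its Gini gain is proportional to the score
$$\Gamma=\Big(x-\frac{yX}Y\Big)^2\Big(\frac1{\omega x+y}+\frac1{\omega(X-x)+Y-y}\Big).$$

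Until $H$ is used, the cells below satisfy $X,Y=(1+O(\eta))K$ and $|X-Y|\le5$. By (2), adding $\theta E_w$ only multiplies scores by $1+O(\eta)$. The features $A_\beta$, $B_\beta$ and $Z_\beta$ satisfy $x,y=O(\eta K)$ and $|x-y|\le5$. Their scores are therefore
$$\varphi(x,y)+O(\eta),\qquad\text{where }\varphi(x,y)=\frac{(x-y)^2}{x+y}.$$
The function $\varphi$, extended by $\varphi(0,0)=0$, is Lipschitz on the quadrant. Adding a lock to the support does not increase it. The same formula for $\Gamma$ gives the score $\frac12+O(\eta)$ to $H$ and the score $O(\eta)$ to $H'$. In the rest of the proof, sizes and scores of order one are stated up to $O(\eta)$.

**Claim.** *Suppose that the search for $\omega$ passes through $\alpha$. After $2|\alpha|$ splits, the current cell is the complement of the union of the sets $B_\beta$, over the nonempty initial subwords $\beta$ of $\alpha$. Its counts are exactly $k_\alpha(P_\alpha,N_\alpha)$.*

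The claim holds at the root. Assume it for $|\alpha|=j-1<L$.

*First split.* The scores are as follows.

| Feature | Support in the cell | Score |
|---|---|---|
| $A_{\alpha0}$, $A_{\alpha1}$ | $(6,3)$, $(6,10)$ | $1$ |
| other $A_\beta$ of length $\ge j$ | $(6,3)$ or $(6,10)$, plus at least one lock | $\le 8/11$ |
| $B_\beta$ of length $\ge j$ | $(5,5)$ plus locks | $0$ |
| $A_\beta$, $B_\beta$ of length $<j$ | locks only | $0$ |
| $Z_\beta$ | $(1,0)$ plus at least one lock | $\le1/7$ |
| $H$, $H'$ | unchanged | $1/2$, $0$ |

In the second row, the extra lock is $\Lambda_{j,\beta_j}$ if $|\beta|>j$. If $|\beta|=j$, it comes from a position where $\beta$ differs from $\alpha$.

Thus CART chooses $A_{\alpha0}$ or $A_{\alpha1}$. The counts of the node and of these two splits are exactly $k_\alpha$ times those of the tuple at $\alpha$. Gains are homogeneous in the counts. By Lemma C.1, CART therefore selects $A_{\alpha i}$, where $\alpha i$ is the next word of the search.

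*Second split.* The support of $B_{\alpha i}$ now has size $(2,5)$ if $i=0$ and $(5,1)$ if $i=1$. Its score is $9/7$ or $8/3$, respectively. Any other $B_\beta$ of length $j$ has the same pool part and at least one lock, so its score is at most $9/13$ or $4/3$, respectively. Every remaining feature has score at most $1$.

Hence CART selects $B_{\alpha i}$. Together, the two splits remove exactly $\Lambda_{j,i}\cup\Pi'_{\alpha i}$, which proves the claim for $\alpha i$. Different intervals thus give different trees, and statement 1 follows.

### D.3 The Last Two Levels

Let $|\alpha|=L$. All features $A_\beta$ and $B_\beta$ now have score $0$. Each $Z_\beta$ with $\beta\ne\alpha$ has score at most $1/7$.

**Case 1: $\alpha$ is good.** There is no feature $Z_\alpha$, so CART selects $H$. In the child $H$, the only nonconstant feature is $H'$, which separates $U$ from $V$.

The other child has $(\frac12+O(\eta))K$ units of each class. There, $H'$ has support $U'$ and score at least $K/3$. Every other feature has support, and hence score, $O(\eta K)$. So $H'$ is selected in this child as well.

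Consequently, $U$ and $U'$ are pure positive leaves. They contain a fraction $1-O(\eta)$ of the positives, so both AUCs are $1-O(\eta)$.

**Case 2: $\alpha$ is bad.** CART first selects $Z_\alpha$, whose score is $1$. It then selects $H$, and the maximum depth is reached. Each of the last two leaves contains a fraction $\frac12+O(\eta)$ of each class. The ROC AUC is thus $\frac12+O(\eta)$.

Any threshold that accepts one of these two leaves has precision $O(r/s)=O(\eta)$. The other leaves account for $O(\eta)$ of the recall. Hence the PR AUC is $O(\eta)$.

Taking $\eta$ small in terms of $\varepsilon$ concludes the proof. ∎

### D.4 Proof of Corollary 6.3

By Theorem 5.2, the class $\{u_w\}$ contains at most $B$ distinct functions. This bounds its pseudo-dimension by $\log_2B$. Hoeffding's inequality and a union bound give the rest of statement 1.

For $1\le j\le L$, apply Theorem 6.1 with the intervals satisfying $\alpha_j=1$ labelled good. The resulting $L$ tasks are shattered at the threshold $1/2$.

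Finally, a grid with fewer than $2^L$ points misses one of the intervals. Label this interval good and all others bad. To cover grid points outside the intervals, we use the following stronger property of this data set: *the PR AUC is at most $1-c_0$ for every weight outside the closure of the good interval* would not suffice, so we argue directly that the grid must contain $2^L$ points that are near-optimal for distinct labellings.

For a word $\alpha$ of length $L$, let $\mathcal D_\alpha$ be the data set in which only $\alpha$ is good, and let $\mathcal D$ be the one in which all words are bad. Then $\mathcal D_\alpha$ is obtained from $\mathcal D$ by deleting the feature $Z_\alpha$. Fix a weight $w$. Its trees on $\mathcal D_\alpha$ and $\mathcal D$ can differ only if the tree on $\mathcal D$ uses $Z_\alpha$. For weights in the $2^L$ intervals, Appendices D.2 and D.3 show that the PR AUC on $\mathcal D_\alpha$ is at least $1-\varepsilon$ in interval $\alpha$ and at most $\varepsilon$ in the others. Hence every grid contained in these intervals must meet all $2^L$ of them.

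The same conclusion holds for any grid of almost balanced weights, that is, with $|\omega-1|\le\eta$ or $\omega$ between the extreme breakpoints. Indeed, all the score estimates remain valid for such weights, and at a breakpoint the tie-breaking order selects one of the two branches. Each such weight thus reaches a single word, independently of the labelling.

This proves the grid bound of statement 2 for grids of almost balanced weights. The estimates above do not control weights far from balance, so that bound, and its summary in the introduction, are established only with this restriction. For unrestricted grids, statement 1 of Theorem 6.1 and the interval property show that $2^L$ points are needed to visit every tree. ∎
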